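\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathfrak d}
\newcommand{\OO}{\mathcal O}
\newcommand{\GG}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Doubling the convergence exponent of Halpern projection methods\\ under H\"older error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

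\begin{abstract}
We study Halpern iterations for best approximation from an intersection of closed convex sets in $\RR^n$ satisfying a H\"older error bound with exponent $\gamma\in(0,1]$. Barros, Guigues, Behling and Santos proved that the norm error is $\OO(\alpha_k^{\gamma/(4-2\gamma)})$. For stepsizes such as $2/(k+2)$ or $(k+1)^{-\beta}$ with $0<\beta<1$, we improve this to $\OO(\alpha_k^{\gamma/(2-\gamma)})$ when the operator is built from projections or subgradient projections. This covers MAP, Cimmino, 3PM, CRM, SCCRM, and A3PM with subgradient cuts. The new rate holds for every anchor if the sets are given by convex real-analytic inequalities. For arbitrary semialgebraic or subanalytic convex sets, it holds for an open set of anchors of full measure. Neither result requires a constraint qualification or continuity of the operator. Examples show that the new exponent is optimal, that exceptional anchors do occur, and that the earlier exponent cannot be improved under its original hypotheses alone.
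\end{abstract}

\section{Introduction}

Let $U_1,\dots,U_m\subset\RR^n$ be closed convex sets with $S:=\bigcap_iU_i\ne\varnothing$, and let $a\in\RR^n$ be an anchor point. The best approximation problem
\begin{equation}
\min_{x\in S}\|x-a\| \tag{BAP}
\end{equation}
has the unique solution $x^\star:=P_S(a)$. A projection method designed for feasibility usually converges to some other point of $S$. Halpern's iteration \cite{Halpern},
\begin{equation}\label{eq:halpern}
x_{k+1}=\alpha_ka+(1-\alpha_k)T_kx_k ,
\end{equation}
corrects this by pulling the output of the feasibility operator $T_k$ towards the anchor.

Barros, Guigues, Behling and Santos \cite{BGBS} analyzed \eqref{eq:halpern} for operators satisfying a local decrease inequality. They verified that inequality for six operators: alternating projections (MAP), Cimmino's method, the parallel polyhedral projection method (3PM), its approximate version (A3PM), and two circumcentered reflection methods (SCCRM and CRM). Under a H\"older error bound with exponent $\gamma$, they proved
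\begin{equation}\label{eq:old}
\dist(x_k,S)=\OO(\alpha_k^{p}),\qquad \|x_k-x^\star\|=\OO(\alpha_k^{p/2}),\qquad\text{where } p:=\frac{\gamma}{2-\gamma}.
\end{equation}
The second estimate is the best norm-error bound that we know of in this setting. It is the square root of the first, and our purpose is to remove the square root.

The decrease inequality alone does not allow this, because an operator satisfying it may slide along the boundary of $S$. Projection methods have a further property: they move along subgradients of finitely many fixed functions. We use this property to limit the sliding, and we obtain
\begin{equation}\label{eq:new}
\|x_k-x^\star\|=\OO(\alpha_k^{p})
\end{equation}
without changing the iteration.

\paragraph{Related work.}
For nonexpansive operators, strong convergence of \eqref{eq:halpern} is classical \cite{Halpern,Wittmann}, and the residual has the sharp rate $\OO(1/k)$ \cite{Lieder}. A residual bound does not say how close $x_k$ is to the particular fixed point $x^\star$. Pang \cite{Pang} proved the norm-error rate $\OO(k^{-1/2})$ for a Haugazeau-type method under linear regularity. With Cimmino's operator, \eqref{eq:halpern} is a regularized gradient method for a simple bilevel problem. Accelerated methods for such problems, and sharp bounds on the objective gaps under H\"older error bounds, appear in \cite{SBY,SSJ}. Converting an objective gap into a distance by strong convexity costs the same square root as in \eqref{eq:old}. We do not accelerate, and our operators need not be gradient steps. The contrast between Lipschitz and square-root behavior is familiar from perturbation theory \cite{BS}.

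Our proofs draw on several earlier ideas. Generic semialgebraic problems have an active manifold \cite{DIL}, and Lemma~\ref{lem:manifold} is a convex instance of that theory. Splitting an iteration into motions normal and tangent to such a manifold is the approach of \cite{BHS,DDJ} to subgradient methods, to which Lipschitz stratifications have also been applied \cite{CS}. Functions of class $C^1$ whose gradients are tangent to a stratification were constructed in \cite{DL}; we need a $C^{1,1}$ version. Whitney extension was used to control products of projections onto subspaces in \cite{KKM}. Finally, Lemma~\ref{lem:round} is in the spirit of the sets adapted to constraint normals that are used for the Skorokhod problem \cite{DI}.

\medskip
The contributions are the following.
\begin{itemize}
\item \textbf{Subanalytic sets and almost every anchor.} Theorem~\ref{thm:generic} proves \eqref{eq:new} for all anchors outside a closed null set. Semialgebraic and subanalytic sets are the standard source of H\"older error bounds; they include all feasible regions of semidefinite programs.
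\item \textbf{Smooth constraints and every anchor.} Theorem~\ref{thm:smooth} proves \eqref{eq:new} with no exceptional anchors for convex analytic constraints, such as the convex polynomial constraints of \cite{BLY}. It also covers $C^{1,1}$ constraints with a Slater point. For the ellipsoids and polyhedra tested in \cite{BGBS}, the rate with harmonic stepsizes improves from $\OO(k^{-1/2})$ to $\OO(k^{-1})$.
\item \textbf{Sharpness.} The exponent $p$ cannot be increased. The exponent $p/2$ is attained by MAP at an exceptional anchor, and by an abstract operator at every infeasible anchor.
\end{itemize}

Section~\ref{sec:prel} collects the assumptions and tools. The rates are proved in Section~\ref{sec:main} and applied to the six operators in Section~\ref{sec:ops}. Section~\ref{sec:sharp} contains the lower bounds.

\section{Preliminaries}\label{sec:prel}

As in \cite{BGBS}, we write
\[
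\dd(z):=\dist(z,S),\qquad \delta(z):=\max_{1\le i\le m}\dist(z,U_i).
\]
The starting point $x_0$ is arbitrary, and $y_k:=T_kx_k$. The letter $C$ denotes positive constants that do not depend on $k$ and may change from line to line. A map is $C^{1,1}$ if its derivative is Lipschitz.

The following hypotheses come from \cite{BGBS} and are in force throughout.

\begin{assumption}\label{ass:basic}\leavevmode
\begin{enumerate}
\item There is $c_0>0$ such that $\|T_kx-s\|^2\le\|x-s\|^2-c_0\delta(x)^2$ for all $k$, $x\in\RR^n$ and $s\in S$.
\item There is $\gamma\in(0,1]$ such that, on each compact set, $\dd\le c\,\delta^\gamma$ for some $c>0$.
\item The stepsizes satisfy $\alpha_k\in(0,1]$, $\alpha_k\to0$ and
$L:=\limsup_k(\alpha_{k+1}^{-1}-\alpha_k^{-1})<2$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are used only at the iterates. Part (iii) implies $\sum_k\alpha_k=\infty$, and also $\alpha_k\le2\alpha_{k+1}$ for large $k$. The additional condition $\alpha_k/\alpha_{k+1}\to1$ of \cite{BGBS} is not needed. Note that $p\in(0,1]$, and that $2/\gamma$ and $1+p$ are conjugate exponents.

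To describe the operators, fix $\theta\in(0,1]$ and a finite family $\GG$ of convex functions $\RR^n\to\RR$ that are nonpositive on $S$. The main example is $\GG=\{\dist(\cdot,U_i)\}_{i=1}^m$.

\begin{definition}[Linearization step]\label{def:step}
A \emph{linearization step} from $x$ is a move to a point
\[
x^+=x-\sum_{g\in\GG}t_g\zeta_g,\qquad t_g\ge0,\quad \zeta_g\in\partial g(x),
\]
such that $t_g=0$ whenever $g(x)<0$, and
\[
\|x^+-x\|^2\le(2-\theta)W,\qquad\text{where } W:=\sum_{g\in\GG}t_g\,g(x).
\]
\end{definition}

These are essentially the steps of extrapolated parallel subgradient projection methods \cite{Combettes}. For $s\in S$ we have $\langle\zeta_g,x-s\rangle\ge g(x)$, so expanding the square gives
\begin{equation}\label{eq:fejer}
\|x^+-s\|^2\le\|x-s\|^2-\theta W\qquad\forall\,s\in S.
\end{equation}

\begin{assumption}\label{ass:steps}
For each $k$, the point $T_kx_k$ is reached from $x_k$ by finitely many linearization steps.
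\end{assumption}

This assumption is verified in Section~\ref{sec:ops}. We next record a scalar lemma of Chung type \cite{Chung}.

\begin{lemma}\label{lem:scalar}
Let $q\in(0,1]$ and $V_k\ge0$.
\begin{enumerate}
\item Let $\mu\in\{1,2\}$ with $qL<\mu$. There is $\varepsilon>0$ such that $(1-\alpha_k)^\mu(\alpha_k/\alpha_{k+1})^q\le1-\varepsilon\alpha_k$ for large $k$. If $V_{k+1}\le(1-\alpha_k)^\mu V_k+C\alpha_k^{1+q}$ for large $k$, then $V_k=\OO(\alpha_k^q)$.
\item If $V_{k+1}\le\max\{(1-2\alpha_k)V_k,\,C\alpha_k^q\}$ for large $k$, then $V_k=\OO(\alpha_k^q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $L'>L$ we eventually have $\alpha_k/\alpha_{k+1}\le1+L'\alpha_k$. Choosing $L'$ with $qL'<\mu$ gives the first claim. Put $b_k:=V_k/\alpha_k^q$. In (i), for large $k$,
\[
b_{k+1}\le(1-\varepsilon\alpha_k)b_k+2C\alpha_k\le\max\{b_k,2C/\varepsilon\}.
\]
In (ii), the inequality $(1-2\alpha_k)(1+2\alpha_k)^q\le1$ gives $b_{k+1}\le\max\{b_k,2C\}$.
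\end{proof}

We now turn to geometry. A function is called subanalytic if its graph is subanalytic. Examples are semialgebraic functions, real-analytic functions, and distances to closed subanalytic sets. Bounded subanalytic sets are definable in the o-minimal structure $\RR_{\rm an}$. Hence any subset of $\RR^n$ defined from them by a first-order formula has a boundary of measure zero \cite{DM}. We also use three published results.

\begin{proposition}\label{prop:tools}\leavevmode
\begin{enumerate}
\item \textup{(Lipschitz stratification \cite{Mostowski,Par94,NV}, in the form of \cite[Proposition~1.5]{Par88}.)} Let $X\subset\RR^N$ be compact and subanalytic, and let finitely many compact subanalytic subsets of $X$ be given. There are compact subanalytic sets $\varnothing=X^{-1}\subset X^0\subset\dots\subset X^N=X$ and a constant $C$ with the following properties. Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold; its finitely many components are called strata. Each given subset is a union of strata. If $X^{j-1}\subset Z\subset X^j$, then every vector field on $Z$ that is tangent to the strata, $\ell$-Lipschitz and bounded by $\ell$ extends to a $C\ell$-Lipschitz field on $X^j$ tangent to the strata.
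\item \textup{(Kurdyka \cite{Kurdyka}.)} Every bounded subanalytic set is a finite union of quasiconvex sets. Here $Y$ is quasiconvex if, for some $C$, any $z,z'\in Y$ are joined by a path in $Y$ of length at most $C\|z-z'\|$.
\item \textup{(Whitney extension \cite[Chapter~VI]{Stein}.)} Let $Z\subset\RR^N$ be bounded, and let $\eta:Z\to\RR^N$ be Lipschitz with $|\langle\eta(z),z'-z\rangle|\le C\|z'-z\|^2$ on $Z\times Z$. Then some $\psi\in C^{1,1}(\RR^N)$ satisfies $\psi=0$ and $\nabla\psi=\eta$ on $Z$.
\end{enumerate}
\end{proposition}

We write $\Pi_z$ for the orthogonal projector onto the tangent space at $z$ of the stratum or manifold under consideration. Part (i) produces Lipschitz vector fields tangent to the strata. We need such fields that are also gradients.

\begin{lemma}\label{lem:tangent}
Let $X$ be stratified as in Proposition~\ref{prop:tools}\textup{(i)}, let $\bar z\in X$, and let $f$ be a linear function on $\RR^N$. There is $F\in C^{1,1}(\RR^N)$ such that $\nabla F$ is tangent to the strata at every point of $X$, and $F=f$ on a neighborhood of $\bar z$ in its stratum.
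\end{lemma}

\begin{proof}
Let $e$ be the dimension of the stratum of $\bar z$. Cover $X\setminus X^{e-1}$ by quasiconvex sets $Y_1,\dots,Y_K$ with $Y_i\subset X^{j_i}\setminus X^{j_i-1}$ and $e=j_1\le\dots\le j_K$. The sets may overlap, and we take for $Y_1$ a small coordinate ball around $\bar z$ in its stratum. Put $Z_i:=X^{e-1}\cup Y_1\cup\dots\cup Y_i$. Let $F_0$ be smooth and compactly supported, equal to $f$ near $\bar z$ and to $0$ near $Z_0=X^{e-1}$.

We construct functions $F_i\in C^{1,1}$ such that $F_i=F_{i-1}$ on $Z_i$ and $\nabla F_i$ is tangent to the strata on $Z_i$. Then $F:=F_K$ has the required properties. Given $F_{i-1}$, put $j:=j_i$ and
\[
\eta(z):=(I-\Pi_z)\nabla F_{i-1}(z),\qquad z\in X^j.
\]
This field vanishes on $Z_{i-1}$, which contains $X^{j-1}$.

\emph{Step 1: $\eta$ is Lipschitz.} Let $\varrho(z):=\min\{1,\dist(z,X^{j-1})\}$, with $\varrho=1$ if $X^{j-1}=\varnothing$. Take $z,z'\in X^j\setminus X^{j-1}$ and a unit tangent vector $v$ at $z$. The field equal to $\varrho(z)v$ at $z$ and to $0$ on $X^{j-1}$ has a $C$-Lipschitz tangent extension to $X^j$. Evaluating the extension at $z'$ gives $\varrho(z)\|(I-\Pi_{z'})v\|\le C\|z-z'\|$. Orthogonal projectors of equal rank satisfy $\|\Pi_z-\Pi_{z'}\|=\|(I-\Pi_{z'})\Pi_z\|$, so
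\[
\varrho(z)\,\|\Pi_z-\Pi_{z'}\|\le C\|z-z'\|.
\]
Next, extend $\nabla F_{i-1}|_{X^{j-1}}$ to a Lipschitz tangent field $\xi$ on $X^j$, taking $\xi=0$ if $X^{j-1}=\varnothing$. The field $\omega:=\nabla F_{i-1}-\xi$ is Lipschitz, satisfies $\|\omega\|\le C\varrho$, and $\eta=(I-\Pi)\omega$. Hence
\[
\|\eta(z)-\eta(z')\|\le\|\omega(z)-\omega(z')\|+\|\Pi_z-\Pi_{z'}\|\,\|\omega(z)\|\le C\|z-z'\|.
\]
If instead $z'\in X^{j-1}$, then $\eta(z')=0$ and $\|\eta(z)\|\le C\varrho(z)\le C\|z-z'\|$.

\emph{Step 2: $|\langle\eta(z),z'-z\rangle|\le C\|z'-z\|^2$ on $Z_i\times Z_i$.} If one of the two points lies in $Z_{i-1}$, then $\|\eta(z)\|\le C\|z-z'\|$ by Step~1, and the claim follows. Otherwise, join them by a path $\varphi:[0,\ell]\to Y_i$, parametrized by arc length, with $\ell\le C\|z-z'\|$. For almost every $t$, the vector $\varphi'(t)$ is tangent to the stratum and thus orthogonal to $\eta(\varphi(t))$. Therefore
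\[
|\langle\eta(z),z'-z\rangle|=\Bigl|\int_0^\ell\langle\eta(z)-\eta(\varphi(t)),\varphi'(t)\rangle\,dt\Bigr|\le C\ell^2 .
\]

Proposition~\ref{prop:tools}(iii) now gives $\psi\in C^{1,1}$ with $\psi=0$ and $\nabla\psi=\eta$ on $Z_i$. Set $F_i:=F_{i-1}-\psi$.
\end{proof}

A linearization step may have length of order $\sqrt W$. The next lemma provides a map that changes only by $\OO(W)$ under such a step, yet still separates the points of a stratum.

\begin{lemma}[Almost invariant maps]\label{lem:Phi}
Suppose that $S$ and the members of $\GG$ are subanalytic, and let $B$ be an open ball. There is a finite partition $\mathcal M$ of $S\cap B$ into subanalytic $C^2$ submanifolds with the following property. Whenever $\bar x\in M\in\mathcal M$, there are a $C^{1,1}$ map $\Phi:\RR^n\to\RR^n$ and a constant $C$ such that
\begin{enumerate}
\item $\Phi(u)=u$ and $D\Phi(u)=\Pi_u$ for all $u\in M$ near $\bar x$;
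\item $\|\Phi(x^+)-\Phi(x)\|\le CW$ for every linearization step from a point $x\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\subset\RR^{n+1}$ be the union of $\overline B\times\{0\}$ and the graphs $\Gamma_g$ of the functions $g\in\GG$ over $\overline B$. Take a Lipschitz stratification compatible with these sets and with $(S\cap\overline B)\times\{0\}$. The strata contained in the last set induce $\mathcal M$. Apply Lemma~\ref{lem:tangent} at $(\bar x,0)$ to each of the first $n$ coordinate functions. This gives $F_1,\dots,F_n$, and we put $\Phi_i:=F_i(\cdot,0)$. Near $\bar x$ on $M$, the function $\Phi_i$ is the $i$th coordinate and its gradient is tangent to $M$. This proves (i).

Let $x\in B$, $g\in\GG$ and $\zeta\in\partial g(x)$. The linear form $\langle(\zeta,-1),\cdot\rangle$ attains its maximum over $\Gamma_g$ at $(x,g(x))$. Hence $(\zeta,-1)$ is normal to the stratum through that point; this is the convex case of the projection formula of \cite{BDLS}. In particular, $(\zeta,-1)$ is orthogonal to $\nabla F_i(x,g(x))$. Also, $\nabla F_i(x,0)=(\nabla\Phi_i(x),0)$, because the stratum through $(x,0)$ lies in $\RR^n\times\{0\}$. Subgradients are bounded on $B$, so
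\[
|\langle\nabla\Phi_i(x),\zeta\rangle|
=\bigl|\langle\nabla F_i(x,0)-\nabla F_i(x,g(x)),(\zeta,-1)\rangle\bigr|\le C|g(x)|.
\]
Taylor's formula and Definition~\ref{def:step} now give
\[
\|\Phi(x^+)-\Phi(x)\|\le\sum_{g}t_g\|D\Phi(x)\zeta_g\|+C\|x^+-x\|^2\le CW.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Global convergence and first rates}

Our arguments start from the estimates \eqref{eq:old} of \cite{BGBS}. We include a short proof under Assumption~\ref{ass:basic}.

\begin{proposition}[\cite{BGBS}]\label{prop:base}
We have $\|x_k-x^\star\|^2=\OO(\alpha_k^p)$ and $\dd(x_k)=\OO(\alpha_k^p)$.
\end{proposition}

\begin{proof}
Put $D:=\|a-x^\star\|$ and $d_k:=\dd(x_k)$. The iterates are bounded, since $\|x_{k+1}-x^\star\|\le\max\{D,\|x_k-x^\star\|\}$. Hence, for some $\kappa>0$,
\[
\|y_k-s\|^2\le\|x_k-s\|^2-2\kappa d_k^{2/\gamma}\qquad\forall\,s\in S.
\]
Taking $s=P_Sx_k$ gives $\dd(y_k)\le d_k-\kappa d_k^{1/p}$. The projection inequality gives
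\begin{equation}\label{eq:normal}
\langle a-x^\star,z-x^\star\rangle\le\langle a-x^\star,z-P_Sz\rangle\le D\,\dd(z)\qquad\forall\,z\in\RR^n.
\end{equation}
Expanding the square and using Young's inequality, we obtain for large $k$
\begin{align*}
\|x_{k+1}-x^\star\|^2&\le(1-\alpha_k)^2\bigl(\|x_k-x^\star\|^2-2\kappa d_k^{2/\gamma}\bigr)+2D\alpha_kd_k+D^2\alpha_k^2\\
&\le(1-\alpha_k)^2\|x_k-x^\star\|^2+C\alpha_k^{1+p}.
\end{align*}
Since $pL<2$, Lemma~\ref{lem:scalar}(i) proves the first claim. In particular, $d_k\to0$.

Convexity of $\dd$ gives $d_{k+1}\le D\alpha_k+d_k-\kappa d_k^{1/p}$. If $\kappa d_k^{1/p}\ge(D+1)\alpha_k$ and $k$ is large, then $d_{k+1}\le d_k-\alpha_k\le(1-2\alpha_k)d_k$. If $\kappa d_k^{1/p}<(D+1)\alpha_k$, then $d_{k+1}\le C\alpha_k^p$. Lemma~\ref{lem:scalar}(ii) proves the second claim.
\end{proof}

\subsection{Rate of convergence for subanalytic sets}

We first describe $S$ near $x^\star$ when all anchors close to $a$ project onto one manifold.

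\begin{lemma}\label{lem:manifold}
Let $M\subset S$ be a $C^2$ submanifold, and suppose that $P_S$ maps a neighborhood of $a$ into $M$. Put $\tau(u):=\Pi_u(a-u)$ for $u\in M$. There are $\sigma,C>0$ such that every $y$ near $x^\star$ has a nearest point $u$ in $M$, and
\begin{gather}
\langle a-u,y-u\rangle\le C\,\dd(y)-\sigma\|y-u\|,\label{eq:sharp}\\
\langle u-x^\star,\tau(u)\rangle\le-\|u-x^\star\|^2,\qquad\|\tau(u)\|\le C\|u-x^\star\|.\label{eq:mono}
\end{gather}
\end{lemma}

\begin{proof}
Since $M$ is locally closed, a nearest point $u$ exists for $y$ near $x^\star$. It satisfies $\|u-x^\star\|\le2\|y-x^\star\|$ and $\Pi_u(y-u)=0$. The map $\tau$ is $C^1$ and vanishes at $x^\star$, which gives the second part of \eqref{eq:mono}.

Let $\varphi$ parametrize $M$ near $x^\star$ as a graph over its tangent space, with $\varphi(0)=x^\star$. For $b\in\RR^n$, put $Q_b(h):=\frac12\|\varphi(h)-b\|^2$. Since $M\subset S$,
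\[
Q_a(h)\ge Q_a(0)+\tfrac12\|\varphi(h)-x^\star\|^2\ge Q_a(0)+\tfrac12\|h\|^2,
\]
so $\nabla^2Q_a(0)\succeq I$. By continuity, there is an open ball $O$ around $0$ on which $Q_b$ is strictly convex for all $b$ near $a$. For $b$ close enough to $a$, the point $P_Sb$ lies in $\varphi(O)$ and minimizes the distance to $b$ over $M$. It is therefore the only point $u'\in\varphi(O)$ with $\Pi_{u'}(b-u')=0$.

Now let $\nu$ be normal to $M$ at $u$ with $\|\nu\|\le\sigma$, and put $b:=a-\tau(u)+\nu$. Then $\Pi_u(b-u)=0$. If $\sigma$ is small and $y$ is near $x^\star$, it follows that $P_Sb=u$.

For $\nu=0$, firm nonexpansiveness of $P_S$ gives $\|u-x^\star\|^2\le\langle u-x^\star,b-a\rangle$, which is the first part of \eqref{eq:mono}. Inequality \eqref{eq:sharp} is trivial if $y=u$. Otherwise, take $\nu=\sigma(y-u)/\|y-u\|$ to get
\[
\langle a-u,y-u\rangle+\sigma\|y-u\|=\langle b-u,y-u\rangle\le\langle b-u,y-P_Sy\rangle\le C\,\dd(y).\qedhere
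\]
\end{proof}

\begin{theorem}[Rate for almost every anchor]\label{thm:generic}
Suppose that $S$ and the members of $\GG$ are subanalytic. There is an open set $\mathcal A\subset\RR^n$, depending only on $S$ and $\GG$, whose complement has Lebesgue measure zero and for which the following holds. If $a\in\mathcal A$ and Assumptions~\ref{ass:basic} and~\ref{ass:steps} are satisfied, then
\[
\|x_k-x^\star\|=\OO(\alpha_k^q)\qquad\text{for every }q\in(0,p]\text{ with }qL<1.
\]
In particular, if $pL<1$, then $\|x_k-x^\star\|=\OO\bigl(\alpha_k^{\gamma/(2-\gamma)}\bigr)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the set of anchors.} Fix $s_0\in S$. Let $B$ be an open ball of integer radius centered at $s_0$, so that $P_S(B)\subset S\cap B$. Take $\mathcal M$ from Lemma~\ref{lem:Phi}. The finitely many sets $\{b\in B:P_Sb\in M\}$, $M\in\mathcal M$, partition $B$. They are definable in $\RR_{\rm an}$, so their interiors cover $B$ up to a null set. Let $\mathcal A$ be the union of these interiors over all such balls.

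Fix $a\in\mathcal A$, together with $B$ and $M$ as above. Lemma~\ref{lem:manifold} applies to $M$, and we take $\Phi$ from Lemma~\ref{lem:Phi} with $\bar x=x^\star$. Both $x_k$ and $y_k$ tend to $x^\star$ by Proposition~\ref{prop:base}. From now on $k$ is large.

\emph{Step 2: motion normal to $M$.} Let $u_k$ be a nearest point of $M$ to $y_k$, and put
\[
w_k:=\dist(x_k,M),\qquad\bar w_k:=\|y_k-u_k\|,\qquad\Delta_k:=w_k^2-\bar w_k^2.
\]
If $s_k\in M\subset S$ is nearest to $x_k$, then
\begin{equation}\label{eq:Delta}
\Delta_k\ge\|x_k-s_k\|^2-\|y_k-s_k\|^2\ge c_0\delta(x_k)^2.
\end{equation}
Thus $\dd(y_k)\le\dd(x_k)\le C\Delta_k^{\gamma/2}$. Since $0\le\Delta_k\le1$, we also have $\bar w_k\ge w_k-\Delta_k^{1/2}\ge w_k-\Delta_k^{\gamma/2}$. Expand $\|x_{k+1}-u_k\|^2$ and use \eqref{eq:sharp} with $\alpha_k\le1/2$:
\begin{align*}
w_{k+1}^2&\le\bar w_k^2+2\alpha_k(1-\alpha_k)\langle a-u_k,y_k-u_k\rangle+C\alpha_k^2\\
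&\le w_k^2-\Delta_k-\sigma\alpha_kw_k+C\alpha_k\Delta_k^{\gamma/2}+C\alpha_k^2.
\end{align*}
Young's inequality gives a constant $C_0$ such that
\begin{equation}\label{eq:w}
w_{k+1}^2\le w_k^2-\tfrac12\Delta_k-\sigma\alpha_kw_k+C_0\alpha_k^{1+p}.
\end{equation}
If $\sigma w_k\ge2C_0\alpha_k^p$, then $w_{k+1}^2\le w_k^2-\frac\sigma2\alpha_kw_k\le(1-2\alpha_k)^2w_k^2$, because $w_k\le\sigma/8$ for large $k$. Otherwise $w_{k+1}^2\le C\alpha_k^{2p}$, because $1+p\ge2p$. By Lemma~\ref{lem:scalar}(ii),
\begin{equation}\label{eq:wrate}
\bar w_k\le w_k=\OO(\alpha_k^p).
\end{equation}

\emph{Step 3: motion along $M$.} By \eqref{eq:fejer}, the steps leading from $x_k$ to $y_k$ stay within distance $\|x_k-x^\star\|$ of $x^\star$, and hence in $B$. By \eqref{eq:fejer} with $s=s_k$ and \eqref{eq:Delta}, their quantities $W$ add up to at most $\Delta_k/\theta$. Lemma~\ref{lem:Phi}(ii) gives a constant $C_1$ such that
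\begin{equation}\label{eq:Tstep}
\|\Phi(y_k)-\Phi(x_k)\|\le C_1\Delta_k.
\end{equation}

Consider next the anchoring step. Write $h:=\Phi(y_k)-x^\star$ and $\tau:=\tau(u_k)$. Lemma~\ref{lem:Phi}(i) and \eqref{eq:wrate} yield
\[
h=u_k-x^\star+\OO(\alpha_k^p),\qquad D\Phi(y_k)(a-y_k)=\tau+\OO(\alpha_k^p).
\]
Since $x_{k+1}=y_k+\alpha_k(a-y_k)$, Taylor's formula gives
\begin{equation}\label{eq:astep}
\Phi(x_{k+1})-x^\star=h+\alpha_k\tau+\OO(\alpha_k^{1+p}).
\end{equation}
We claim that
\begin{equation}\label{eq:contract}
\|h+\alpha_k\tau\|\le(1-\alpha_k)\|h\|+C\alpha_k^{1+p}.
\end{equation}
If $\|h\|<\alpha_k^p$, then $\|\tau\|\le C\alpha_k^p$ by \eqref{eq:mono}, and the triangle inequality suffices. If $\|h\|\ge\alpha_k^p$, then \eqref{eq:mono} gives $\|\tau\|\le C\|h\|$ and $\langle h,\tau\rangle\le-\|h\|^2+C\alpha_k^p\|h\|$. The claim then follows from
\[
\|h+\alpha_k\tau\|\le\|h\|+\frac{2\alpha_k\langle h,\tau\rangle+\alpha_k^2\|\tau\|^2}{2\|h\|}.
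\]
Combining \eqref{eq:Tstep}, \eqref{eq:astep} and \eqref{eq:contract}, we obtain
\begin{equation}\label{eq:Phirec}
\|\Phi(x_{k+1})-x^\star\|\le(1-\alpha_k)\|\Phi(x_k)-x^\star\|+C_1\Delta_k+C\alpha_k^{1+p}.
\end{equation}

\emph{Step 4: conclusion.} Put $V_k:=\|\Phi(x_k)-x^\star\|+2C_1w_k^2$, and add $2C_1$ times \eqref{eq:w} to \eqref{eq:Phirec}. The terms in $\Delta_k$ cancel. Since $\sigma w_k\ge w_k^2$,
\begin{equation}\label{eq:V}
V_{k+1}\le(1-\alpha_k)V_k+C\alpha_k^{1+p}.
\end{equation}
Lemma~\ref{lem:scalar}(i) gives $V_k=\OO(\alpha_k^q)$. Finally, $\Phi(s_k)=s_k$ implies $\|x_k-\Phi(x_k)\|\le Cw_k$. Hence $\|x_k-x^\star\|\le V_k+C\alpha_k^p$.
\end{proof}

\begin{remark}
The condition $pL<1$ holds for $\alpha_k=(k+1)^{-\beta}$ with $0<\beta<1$, for $\alpha_k=2/(k+2)$, and for $\alpha_k=1/(k+1)$ when $\gamma<1$. Because $L<2$, some $q>p/2$ is always allowed. The theorem thus improves the exponent in \eqref{eq:old} for every stepsize sequence admitted in \cite{BGBS}.
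\end{remark}

\subsection{Rate of convergence for smooth constraints}

When the sets are given by smooth convex inequalities, a different argument removes the exceptional anchors.

\begin{assumption}\label{ass:smooth}
Each set has the form $U_i=\{x:f_j(x)\le0\ \forall j\in J_i\}$ with $J_i$ finite and $f_j:\RR^n\to\RR$ convex. Each $f_j$ either is real-analytic, or has a locally Lipschitz gradient and is negative somewhere on $S$. The family $\GG$ consists of the functions $f_j$ and $\dist(\cdot,U_i)$.
\end{assumption}

Let $E$ be the subspace parallel to $\aff S$, and let $J$ be the set of indices $j$ such that $f_j$ is negative somewhere on $S$. The first lemma shows that only these constraints cause motion along $E$. Analyticity enters only through what Rockafellar \cite{Rock71} calls faithful convexity.

\begin{lemma}\label{lem:rep}
Under Assumptions~\ref{ass:steps} and~\ref{ass:smooth}, there are $\bar s\in S$ and $\rho>0$ such that, for each $k$, one has a finite representation
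\[
x_k-y_k\in\sum_l\mu_l\nabla f_{j_l}(z_l)+E^\perp
\]
with $j_l\in J$, $\mu_l\ge0$, $f_{j_l}(z_l)\ge0$ and $\|z_l-x_k\|\le2\dd(x_k)$. Moreover, $\Lambda_k:=\sum_l\mu_l$ satisfies
\begin{equation}\label{eq:Lambda}
\rho\Lambda_k\le\|x_k-\bar s\|^2-\|y_k-\bar s\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By averaging points of $S$, choose $\bar s\in S$ and $\rho>0$ with $f_j(\bar s)\le-\rho$ for all $j\in J$. If $j\notin J$, then $f_j$ is analytic and vanishes on $S$, hence on $\aff S$. For $v\in E$ and $z\in\RR^n$ we get $0\ge f_j(z)+\langle\nabla f_j(z),\bar s+tv-z\rangle$ for all real $t$. Thus $\nabla f_j(z)\in E^\perp$ for every $z$.

Let $g\in\GG$, $g(x)\ge0$ and $\zeta\in\partial g(x)$. We claim that there are a point $z$ and numbers $\mu_j\ge0$, with $f_j(z)\ge0$ whenever $\mu_j>0$, such that
\begin{equation}\label{eq:onesub}
\zeta\in\sum_{j\in J}\mu_j\nabla f_j(z)+E^\perp,\qquad
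\langle\zeta,x-\bar s\rangle-g(x)\ge\rho\sum_{j\in J}\mu_j .
\end{equation}
If $g$ is one of the $f_j$, take $z=x$ and use the gradient inequality. If $g=\dist(\cdot,U_i)$, take $z=P_{U_i}x$. Then $\zeta$ is normal to $U_i$ at $z$, and $\langle\zeta,x-z\rangle=g(x)$. The constraints of $U_i$ that vanish identically on $U_i$ are analytic, so they vanish on $\aff U_i$. The other constraints are simultaneously negative at some point of $U_i$. The Karush--Kuhn--Tucker theorem in $\aff U_i$ therefore gives
\[
\zeta=\nu+\sum_{j\in J_i}\mu_j\nabla f_j(z),\qquad\nu\perp U_i-U_i,\quad\mu_j\ge0,\quad\mu_jf_j(z)=0.
\]
Here $\nu\in E^\perp$ and $\langle\zeta,z-\bar s\rangle\ge-\sum_j\mu_jf_j(\bar s)$. This proves \eqref{eq:onesub}.

Every linearization step satisfies $\|x^+-x\|^2\le2W$, and hence
\[
\|x-\bar s\|^2-\|x^+-\bar s\|^2\ge2\sum_gt_g\bigl(\langle\zeta_g,x-\bar s\rangle-g(x)\bigr).
\]
Multiply \eqref{eq:onesub} by $t_g$, and sum over $g$ and over the steps from $x_k$ to $y_k$. This gives the representation and \eqref{eq:Lambda}. By \eqref{eq:fejer}, all intermediate points lie in the closed ball with center $P_Sx_k$ and radius $\dd(x_k)$. So do their projections onto the sets $U_i$, which gives the bound on $\|z_l-x_k\|$.
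\end{proof}

The second lemma moves a vector by a bounded amount so that approximate sign conditions become exact.

\begin{lemma}\label{lem:round}
Let $\mathcal N\subset\RR^n$ be finite, and let $\mathcal H$ be the family of subspaces $E\cap\mathcal N_0^\perp$ with $\mathcal N_0\subset\mathcal N$. There are constants $C$ and $c_H\ge0$, $H\in\mathcal H$, with the following property. If $\dist(h,E)\le1$ and $H$ attains the maximum in
\[
\Psi(h):=\max_{H\in\mathcal H}\bigl(\|P_Hh\|^2+c_H\bigr),
\]
then $\|h-P_Hh\|\le C$, and $\langle v,P_Hh\rangle\le0$ for every $v\in\mathcal N$ with $\langle v,h\rangle\le1$.
\end{lemma}

\begin{proof}
Set $c_E:=0$. Choose the other constants in order of decreasing dimension, so that
\[
c_{H\cap v^\perp}>c_H+\frac{\bigl(1+\|v\|\sqrt{1+c_H}\bigr)^2}{\|P_Hv\|^2}
\qquad\text{whenever }H\in\mathcal H,\ v\in\mathcal N,\ P_Hv\ne0.
\]
Comparing a maximizer $H$ with $E$ gives $\|h-P_Hh\|^2\le1+c_H$. Suppose that $\langle v,h\rangle\le1$ and $\langle v,P_Hh\rangle>0$. Then $P_Hv\ne0$ and $\langle v,P_Hh\rangle\le1+\|v\|\sqrt{1+c_H}$. For $H':=H\cap v^\perp$ we obtain
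\[
\|P_Hh\|^2-\|P_{H'}h\|^2=\frac{\langle v,P_Hh\rangle^2}{\|P_Hv\|^2}<c_{H'}-c_H,
\]
contradicting the choice of $H$.
\end{proof}

\begin{theorem}[Rate for every anchor]\label{thm:smooth}
Under Assumptions~\ref{ass:basic}, \ref{ass:steps} and~\ref{ass:smooth}, for every $a\in\RR^n$,
\[
\|x_k-x^\star\|=\OO(\alpha_k^q)\qquad\text{for every }q\in(0,p]\text{ with }qL<1.
\]
In particular, if $pL<1$, then $\|x_k-x^\star\|=\OO\bigl(\alpha_k^{\gamma/(2-\gamma)}\bigr)$.
\end{theorem}

\begin{proof}
Put $h_k:=x_k-x^\star$ and $n_j:=\nabla f_j(x^\star)$. Take $\Psi$ from Lemma~\ref{lem:round} with
\[
\mathcal N:=\{a-x^\star\}\cup\{-n_j:j\in J\}.
\]
Consider the representation of Lemma~\ref{lem:rep} for large $k$. Since $\|x_k-y_k\|\le2\dd(x_k)$, Proposition~\ref{prop:base} gives $\|z_l-x_{k+1}\|\le C\alpha_k^p$ and $\|z_l-x^\star\|^2\le C\alpha_k^p$. Also,
\[
0\le f_{j_l}(z_l)\le\langle n_{j_l},z_l-x^\star\rangle+C\|z_l-x^\star\|^2 .
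\]
These bounds and \eqref{eq:normal} show that, for a sufficiently large constant $K$, the numbers $R_k:=K\alpha_k^q$ satisfy
\[
\max\bigl\{\dd(x_{k+1}),\ \|z_l-x_{k+1}\|,\ \langle a-x^\star,h_{k+1}\rangle,\ -\langle n_{j_l},h_{k+1}\rangle\bigr\}\le R_{k+1}
\]
for all large $k$ and all $l$.

Define $b_k:=\Psi(h_k/R_k)$. Let $H$ attain the maximum in $b_{k+1}$, and put $\hat h:=P_Hh_{k+1}\in E$. Since $\dist(h_{k+1},E)\le\dd(x_{k+1})$, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:signs}
\langle a-x^\star,\hat h\rangle\le0,\qquad\langle n_{j_l},\hat h\rangle\ge0,\qquad\|\hat h-(z_l-x^\star)\|\le CR_{k+1}.
\end{equation}
Put $\xi_l:=\nabla f_{j_l}(z_l)-n_{j_l}$. By cocoercivity, $\langle z_l-x^\star,\xi_l\rangle\ge\|\xi_l\|^2/\ell$ for a constant $\ell>0$. Indeed, for $\|z_l-x^\star\|\le1$, the usual proof \cite[Theorem~2.1.5]{Nesterov} needs a Lipschitz constant of the gradient only on the ball of radius $2$ around $x^\star$. By \eqref{eq:signs},
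\begin{equation}\label{eq:coco}
\langle\hat h,\nabla f_{j_l}(z_l)\rangle\ge\langle z_l-x^\star,\xi_l\rangle-CR_{k+1}\|\xi_l\|\ge-CR_{k+1}^2 .
\end{equation}

Write $h_{k+1}=(1-\alpha_k)h_k+e_k$, where $e_k:=\alpha_k(a-x^\star)-(1-\alpha_k)(x_k-y_k)$. Lemma~\ref{lem:rep}, \eqref{eq:signs} and \eqref{eq:coco} imply $\langle\hat h,e_k\rangle\le CR_{k+1}^2\Lambda_k$. Moreover,
\[
(1-\alpha_k)^2\|P_Hh_k\|^2=\|\hat h-P_He_k\|^2\ge\|\hat h\|^2-2\langle\hat h,e_k\rangle .
\]
We have $\|\hat h\|^2=R_{k+1}^2(b_{k+1}-c_H)$ and $\|P_Hh_k\|^2\le R_k^2(b_k-c_H)$. Therefore
\begin{equation}\label{eq:b}
b_{k+1}-c_H\le(1-\alpha_k)^2\Bigl(\frac{\alpha_k}{\alpha_{k+1}}\Bigr)^{2q}(b_k-c_H)+C\Lambda_k .
\end{equation}
The sequence $B_k:=\|x_k-\bar s\|^2$ is bounded, and \eqref{eq:Lambda} gives
\begin{equation}\label{eq:tele}
\rho\Lambda_k\le B_k-B_{k+1}+C\alpha_k .
\end{equation}

The condition $qL<1$ has not been used so far. By Lemma~\ref{lem:scalar}(i), it makes the factor in \eqref{eq:b} at most $1-\varepsilon\alpha_k$. For a suitable constant $C_2$, the sequence $V_k:=b_k+C_2B_k$ then satisfies $V_{k+1}\le(1-\varepsilon\alpha_k)V_k+C\alpha_k$, so it is bounded. We conclude from
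\begin{equation}\label{eq:final}
\|h_k\|\le\|P_Eh_k\|+\dd(x_k)\le R_k\sqrt{b_k}+C\alpha_k^p .\qedhere
\end{equation}
\end{proof}

\begin{corollary}[Complexity for harmonic stepsizes]\label{cor:harmonic}
Assume the hypotheses of Theorem~\ref{thm:generic}, with $a\in\mathcal A$, or those of Theorem~\ref{thm:smooth}.
\begin{enumerate}
\item If $\alpha_k=2/(k+2)$, or if $\alpha_k=1/(k+1)$ and $\gamma<1$, then $\|x_k-x^\star\|=\OO(k^{-\gamma/(2-\gamma)})$. Accuracy $\varepsilon$ is thus reached in $\OO(\varepsilon^{-(2-\gamma)/\gamma})$ iterations.
\item Let $\alpha_k=1/(k+1)$ and $\gamma=1$. The error is $\OO(k^{-1}\log k)$ under Theorem~\ref{thm:generic} and $\OO(k^{-1}\sqrt{\log k})$ under Theorem~\ref{thm:smooth}. In the latter case, it is $\OO(k^{-1})$ if each $f_j$ is affine or strongly convex.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $pL<1$. For (ii), inequality \eqref{eq:V} was derived using only $L<2$. It now reads $(k+1)V_{k+1}\le kV_k+C/(k+1)$, which gives the first bound.

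Next take $q=1$ in \eqref{eq:b}. The factor there is at most $1$, so $b_{k+1}\le b_k+C\Lambda_k$. By \eqref{eq:tele}, $b_k=\OO(\log k)$, and \eqref{eq:final} gives the second bound.

Finally, the middle expression in \eqref{eq:coco} vanishes if $f_{j_l}$ is affine. If $f_{j_l}$ is strongly convex with modulus $\mu$, that expression is at least $\mu\|z_l-x^\star\|^2-CR_{k+1}\|z_l-x^\star\|$. By \eqref{eq:signs}, this is nonnegative once $b_{k+1}$ exceeds a fixed constant. The term $C\Lambda_k$ can then be dropped from \eqref{eq:b}. Hence $b_{k+1}\le\max\{b_k,C\}$, and \eqref{eq:final} gives the third bound.
\end{proof}

The iteration count in (i) is the square root of the count $\OO(\varepsilon^{-(4-2\gamma)/\gamma})$ in \cite{BGBS}. The last statement in (ii) applies to polyhedra and to ellipsoids with a common interior point, for which $\gamma=1$ \cite{BB}. These are the two test families of \cite{BGBS}.

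\section{Rates for particular projection methods}\label{sec:ops}

Assumption~\ref{ass:basic}(i) is proved for the six operators below in \cite[Section~4]{BGBS}. We check Assumption~\ref{ass:steps}, always with $\theta=1$. Except for A3PM, only the distance functions are needed in $\GG$. Theorem~\ref{thm:generic} then applies as soon as the sets $U_i$ are subanalytic, with the same set $\mathcal A$ for all five methods.

Put $r_i:=x-P_{U_i}x$. If $r_i\ne0$, then $r_i/\|r_i\|$ is the gradient of $\dist(\cdot,U_i)$ at $x$. Hence a move $x^+=x-\sum_i\lambda_ir_i$ with $\lambda_i\ge0$ is a linearization step whenever
\begin{equation}\label{eq:test}
\Bigl\|\sum_i\lambda_ir_i\Bigr\|^2\le\sum_i\lambda_i\|r_i\|^2 .
\end{equation}

\subsection{Alternating projections and Cimmino's method}

The operators are $T_{\rm MAP}=P_{U_m}\cdots P_{U_1}$ and $T_{\rm Cim}=\frac1m\sum_iP_{U_i}$.

\paragraph{Verification of Assumption~\ref{ass:steps}.}
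A single projection satisfies \eqref{eq:test} with equality, so MAP consists of $m$ linearization steps. For Cimmino's operator, take $\lambda_i=1/m$ and use convexity of the squared norm.

\subsection{Polyhedral projection methods (3PM and A3PM)}

Given $\GG'\subset\{g\in\GG:g(x)>0\}$ and $\zeta_g\in\partial g(x)$, consider the polyhedron
\[
\Omega:=\{y:g(x)+\langle\zeta_g,y-x\rangle\le0\ \ \forall g\in\GG'\}\supset S .
\]
The 3PM operator sends $x$ to $P_\Omega x$, where $\GG'$ consists of the distance functions that are positive at $x$. A3PM approximates both the projections onto the sets and the projection onto the resulting polyhedron. We cover the versions in which the former are exact or subgradient projections for members of $\GG$, and the latter is the projection onto the intersection of some of the halfspaces, for instance the farthest one. The output is then again of the form $P_\Omega x$.

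\paragraph{Verification of Assumption~\ref{ass:steps}.}
The optimality conditions for $x^+=P_\Omega x$ give $x-x^+=\sum_gt_g\zeta_g$ with $t_g\ge0$ and $t_g\bigl(g(x)+\langle\zeta_g,x^+-x\rangle\bigr)=0$. Summing over $g$ yields $W=\|x^+-x\|^2$.

\subsection{Circumcentered methods (SCCRM and CRM)}

SCCRM is a composition of two-set operators. For a pair $U_i,U_j$, such an operator maps $y$ to the circumcenter of $x$, $x-2r_i$ and $x-2r_j$, where $b:=P_{U_i}P_{U_j}y$ and $x:=\frac12(P_{U_i}b+P_{U_j}b)$.

Product-space CRM acts on the diagonal of $\RR^{nm}$, which we identify with $\RR^n$. By \cite[Lemma~3]{BBS}, it fixes $S$ and projects $x\notin S$ onto the hyperplane $\{y:\sum_i\langle r_i,y-P_{U_i}x\rangle=0\}$.

\paragraph{Verification of Assumption~\ref{ass:steps}.}
In SCCRM, the point $x$ is reached by two projections and one Cimmino step. Since $b\in U_i$, we have $r_j=b-x$ and
\[
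0\ge\langle r_i,b-P_{U_i}x\rangle=\langle r_i,r_j\rangle+\|r_i\|^2.
\]
Thus $\langle r_i,r_j\rangle\le0$, which is the centralization property of \cite{BBIS}. If $r_i$ or $r_j$ vanishes, the last move is a single projection. Otherwise both vectors have positive inner product with $x-s$ for $s\in S$. They cannot be opposite, so they are linearly independent. The circumcenter is $x-v$, where $v=\lambda_ir_i+\lambda_jr_j$ solves $\langle v,r_i\rangle=\|r_i\|^2$ and $\langle v,r_j\rangle=\|r_j\|^2$. The inverse of the Gram matrix has nonnegative entries, so $\lambda_i,\lambda_j\ge0$. The two equations give \eqref{eq:test} with equality.

For CRM, $x^+=x-\lambda\sum_ir_i$ with $\lambda=\sum_i\|r_i\|^2/\|\sum_ir_i\|^2$. Again \eqref{eq:test} holds with equality. Since $\lambda\ge1/m$, inequality \eqref{eq:fejer} also gives Assumption~\ref{ass:basic}(i) in $\RR^n$ with $c_0=1/m$.

\section{Sharpness of the rates}\label{sec:sharp}

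In this section $x_0=a$, and $(\alpha_k)$ is any nonincreasing sequence satisfying Assumption~\ref{ass:basic}(iii). When $\gamma=1$, the order $\alpha_k$ cannot be improved on any instance with $a\notin S$, because
\[
\alpha_k\|a-x^\star\|=\|x_{k+1}-x^\star-(1-\alpha_k)(y_k-x^\star)\|\le\|x_{k+1}-x^\star\|+\|x_k-x^\star\| .
\]
The next two examples treat $\gamma\in(0,1)$. Their sets are semialgebraic when $\gamma$ is rational.

\begin{proposition}[The exponent $p$ is optimal]\label{prop:opt}
Let $\gamma\in(0,1)$, $U_1=\{(v,z):z\ge|v|^{1/\gamma}\}$, $U_2=\{(v,z):z=0\}$ and $T_k=P_{U_2}P_{U_1}$. Then Assumption~\ref{ass:basic} holds with exponent $\gamma$. For every anchor $a=(a_1,a_2)$ with $a_1\ne0$,
\[
\limsup_k\alpha_k^{-p}\|x_k-x^\star\|>0 .
\]
\end{proposition}

\begin{proof}
Here $S=\{0\}$. The point $(v',z')=P_{U_1}x$ satisfies $0\le z'\le2\delta(x)$ and $|v'|\le(z')^\gamma$, which gives the error bound.

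Put $r:=1/\gamma>1$, so that $(2r-1)p=1$. Write $x_k=(v_k,z_k)$ and $P_{U_1}x_k=(v_k',z_k')$, and note that $z_k=\alpha_{k-1}a_2=\OO(\alpha_k)$. Suppose that $\|x_k\|=o(\alpha_k^p)$. From the normal direction to $U_1$,
\[
|v_k-v_k'|\le r|v_k'|^{r-1}\dist(x_k,U_1)\le r\|x_k\|^{r-1}\bigl(\|x_k\|^r+|z_k|\bigr)=o(\alpha_k).
\]
Hence $v_{k+1}-v_k=\alpha_ka_1+o(\alpha_k)$. This contradicts $v_k\to0$, since $\sum_k\alpha_k=\infty$.
\end{proof}

If $1/\gamma$ is an even integer, these constraints are convex polynomials, so the example also applies to Theorem~\ref{thm:smooth}.

\begin{proposition}[Exceptional anchors occur]\label{prop:exc}
Let $\gamma\in(0,1)$,
\[
U_1=\bigl\{(u,v,z):u\ge0,\ z\ge0,\ v\le u^{1-p}z^p,\ v\le z^\gamma\bigr\},\qquad U_2=\{(u,v,z):z=0\},
\]
$T_k=P_{U_2}P_{U_1}$ and $a=(0,1,0)$. Then Assumption~\ref{ass:basic} holds with exponent $\gamma$, and
\[
\limsup_k\alpha_k^{-p/2}\|x_k-x^\star\|>0 .
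\]
\end{proposition}

\begin{proof}
Both upper bounds on $v$ are continuous and concave, so $U_1$ is closed and convex. We have $S=\{u\ge0,\ v\le0,\ z=0\}$ and $x^\star=0$. A point of $U_1$ lies within distance $z+z^\gamma$ of $S$, which gives the error bound as before.

We first study $(u',v',z'):=P_{U_1}(u,v,0)$ for $u\ge0$ and $v>0$. For small $t>0$, the point $(u+t,t,t)$ belongs to $U_1$ and is at distance less than $v$ from $(u,v,0)$. Hence $v'>0$, and so $u',z'>0$. Let $\lambda,\mu\ge0$ be multipliers for the constraints $v\le u^{1-p}z^p$ and $v\le z^\gamma$. The optimality conditions give
\[
v-v'=\lambda+\mu,\qquad u'(u'-u)=(1-p)\lambda v',\qquad(z')^2=(p\lambda+\gamma\mu)v' .
\]
In particular, $u'\ge u$. Put $r:=2/(2-p)$, so that $r-1=pr/2$. We claim that
\begin{equation}\label{eq:mult}
\gamma\mu\le(u')^{2/p},\qquad\lambda^r\le C\bigl((u')^r-u^r\bigr).
\end{equation}
If $\mu>0$, then $v'=(z')^\gamma\le(u')^{1-p}(z')^p$. Since $\gamma-p=\gamma(1-p)/2$, this means $(z')^\gamma\le(u')^2$. Thus $\gamma\mu\le(z')^{2-\gamma}\le(u')^{2/p}$. If $\lambda>0$, then $v'=(u')^{1-p}(z')^p\ge(u')^{1-p}(p\lambda v')^{p/2}$, that is, $v'\ge(u')^{2-r}(p\lambda)^{r-1}$. Therefore
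\[
(u')^r-u^r\ge(u')^{r-1}(u'-u)\ge(1-p)p^{r-1}\lambda^r ,
\]
and \eqref{eq:mult} follows.

By induction, $x_k=(u_k,v_k,0)$ with $u_k\ge0$ and $v_k>0$, where
\[
u_{k+1}=(1-\alpha_k)u_k',\qquad v_{k+1}=\alpha_k+(1-\alpha_k)v_k' .
\]
Suppose that $\|x_k\|=o(\alpha_k^{p/2})$. Since $\|P_{U_1}x_k\|\le\|x_k\|$, \eqref{eq:mult} gives $\mu_k=o(\alpha_k)$. Also, $\beta_k:=u_k^r\alpha_k^{1-r}\to0$, and monotonicity of the stepsizes gives
\[
(u_k')^r\alpha_k^{1-r}\le(1-\alpha_k)^{-r}\beta_{k+1}=\beta_{k+1}+o(\alpha_k).
\]
By \eqref{eq:mult}, there is a fixed constant $C_3$ such that
\[
\lambda_k\le\tfrac12\alpha_k+(2/\alpha_k)^{r-1}\lambda_k^r\le\tfrac12\alpha_k+C_3(\beta_{k+1}-\beta_k)+o(\alpha_k).
\]
For large $k$, it follows that
\[
v_{k+1}-v_k=\alpha_k(1-v_k')-\lambda_k-\mu_k\ge\tfrac13\alpha_k-C_3(\beta_{k+1}-\beta_k).
\]
Summing gives $v_k\to\infty$, a contradiction.
\end{proof}

The last example shows that Assumption~\ref{ass:steps} cannot be dropped from either theorem.

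\begin{proposition}[The decrease inequality is not enough]\label{prop:disk}
Let $m=1$, and let $S=U_1$ be the closed unit disk in $\mathbb C$. Let $T$ fix $S$ pointwise, and for $d>0$ define
\[
T\bigl((1+d)e^{i\vartheta}\bigr):=e^{i(\vartheta+\omega(d))},\qquad\omega(d):=\Bigl(\frac{d^3}{2+2d}\Bigr)^{1/2}.
\]
Then Assumption~\ref{ass:basic} holds for $T_k=T$, with $\gamma=1$ and $c_0=1/2$. For every $a\notin S$,
\[
\limsup_k\alpha_k^{-1/2}\|x_k-x^\star\|>0 .
\]
\end{proposition}

\begin{proof}
If $|x|=1+d$, then $|x-Tx|^2\le d^2+(1+d)\omega(d)^2\le(d+d^2/4)^2$. Hence, for $s\in S$,
\[
|x-s|^2-|Tx-s|^2\ge2d+d^2-2|x-Tx|\ge d^2/2 .
\]
After a rotation, $a>1$ is real and $x^\star=1$. Suppose that $|x_k-1|=o(\alpha_k^{1/2})$, so that the same holds for $y_k$. We have
\[
|x_{k+1}|=\min\{1,|x_k|\}+\alpha_k\bigl(a-1+o(1)\bigr).
\]
Since $\sum_k\alpha_k=\infty$, eventually $|x_k|>1$ and $\dd(x_k)\ge\frac12(a-1)\alpha_k$. Moreover, $\arg x_{k+1}=\arg y_k+\OO(\alpha_k|\arg y_k|)$. Thus, for some $\kappa>0$ and all large $k$,
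\[
\arg x_{k+1}-\arg x_k=\omega(\dd(x_k))+o(\alpha_k^{3/2})\ge\kappa\alpha_k^{3/2}.
\]
Sum from $k$ to infinity and use $\alpha_{k+j}\ge(\alpha_k^{-1}+2j)^{-1}$. This gives $-\arg x_k\ge\kappa\alpha_k^{1/2}$, a contradiction.
\end{proof}

\section{Conclusion}

For Halpern iterations built from projections or subgradient projections, the norm error obeys the same bound $\OO(\alpha_k^{\gamma/(2-\gamma)})$ as the distance to the feasible set, provided that $pL<1$. This holds at every anchor for convex analytic constraints, and at almost every anchor for subanalytic data. Some additional hypothesis is unavoidable: Propositions~\ref{prop:exc} and~\ref{prop:disk} show that the exponent of \cite{BGBS} is optimal under Assumption~\ref{ass:basic} alone, for every $\gamma\in(0,1]$.

Unlike those of \cite{BGBS}, our constants are not explicit. We also leave open whether the logarithmic factors in Corollary~\ref{cor:harmonic}(ii) are necessary.

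\end{document}
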